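# Least uniform projections of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diaconis and Salzman showed that for most probabilities on a set of $n$ points, most projections onto blocks of size $c$ are nearly uniform. They also showed that all projections are nearly uniform if the logarithm of the number of blocks is small compared with $c$. We prove that all projections are nearly uniform if and only if $c$ is large and this logarithm is small compared with $n$. For every $n$, $c$ and number of blocks, the smallest and largest possible values of the expected maximal discrepancy are found up to universal constants. For margins, affine planes, cosets and complete designs, the exact order is found for every randomly labeled data set. The lower bounds rest on an information inequality comparing single blocks with unions of blocks.

*AMS subject classifications:* 60C05, 62K10, 44A12, 94A17.

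*Keywords and phrases:* discrete Radon transform, Gaussian channel, least uniform partition, projection pursuit, resolvable design.

## 1. Introduction

A projection pursuit algorithm, in the sense of Friedman and Tukey [6], examines many views of a data set and reports the most unusual one. To interpret the report, one must know how unusual the best view of pure noise would be. For Euclidean data, Diaconis and Freedman [4] found that a typical view is nearly Gaussian.

Diaconis and Salzman [5] gave a discrete counterpart. A view is now a partition of $n$ points into $m=n/c$ blocks of size $c$. The analyst has $j$ such partitions, whose blocks make up a class $\mathcal Y$. For block designs and most data sets, a typical partition gives a nearly uniform projection [5, Theorems 4.5 and 4.6]. The least uniform partition does too, provided $\log|\mathcal Y|=o(c)$ [5, Theorem 5.1]. When all half splits are allowed, its $\ell_1$ distance $D^*$ from uniform tends to $\log 2$ [5, Corollary 5.3].

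This paper treats the whole range of parameters. For a random point of the simplex, $D^*$ tends to zero exactly when $c\to\infty$ and $\log|\mathcal Y|=o(n)$. The second condition is automatic when $c=o(n)$. The main result is that, with $R=(\log j)/n$,

$$
\frac1{\sqrt c}+R+R\sqrt{\frac{m}{\log(e/R)}}\ \lesssim\ \mathbf E D^*\ \lesssim\ \frac1{\sqrt c}+\sqrt R,
$$

and that each side is attained, up to a universal constant, for every possible $(n,c,j)$. For margins, affine planes, cosets and complete designs, the right side is the true order.

The paper is arranged as follows. Section 2 fixes notation and lists examples. Section 3 gives the criterion for uniformity. Section 4 proves the information inequality. Section 5 contains the main result, as Theorems 5.1 and 5.2. Section 6 replaces the random point of the simplex by an arbitrary data set with random labels. It also finds how many observations are needed before noise stops producing apparent structure.

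The upper bounds come from a union bound over unions of blocks, a device used for empirical measures by Lugosi and Nobel [12]. The work lies in the lower bounds. The closest earlier results are those of Talagrand [16] and Barvinok and Samorodnitsky [3], who bound the weight of the heaviest *single* set in a family from below by the logarithm of the size of the family. This accounts for the term $R$. The term containing $\sqrt m$ requires many parallel blocks to deviate together. For one randomly chosen partition, Theorem 4.6 of [5] is a form of the leftover hash lemma [8]; see Regula and Cheng [15] for recent sharp versions. Those results concern the average partition and not the extreme one.

## 2. Projection bases

This section sets up notation, mostly following [5]. Let $\mathcal X$ have $n$ points. For $z:\mathcal X\to\mathbb R$ and $A\subset\mathcal X$, write $\bar z(A)=\sum_{x\in A}z(x)$. A *projection base* is a class $\mathcal Y$ of $c$-element subsets, divided into $j$ disjoint subclasses, each of which is a partition of $\mathcal X$. Thus a block determines its partition. We assume $m=n/c\ge2$. For a probability $f$, put

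$$
D(f,p)=\sum_{y\in p}\Big|\bar f(y)-\frac cn\Big|,\qquad D^*(f)=\max_p D(f,p).
$$

Baranyai [2] proved that the class of all $c$-sets can be divided into partitions whenever $c$ divides $n$. Hence the possible values of $j$ are $1,\dots,\binom{n-1}{c-1}$. Logarithms are natural. Set

$$
h=\log j,\qquad R=h/n,\qquad \Lambda=\log(e/R),\qquad k=m+h .
$$

Then $R<\log2$, $\Lambda>1$ and $k\le 2n$. When $j=1$, read $1/\Lambda=0$. The signs $\lesssim$ and $\asymp$ hide universal positive constants. A subscript $\delta$ allows the constants to depend on $\delta$.

For $0<\delta\le1$, call a base *$\delta$-spread* if at least one of the following holds:

$$
|y\,\triangle\, y'|\ge\delta c\quad\text{for all distinct }y,y'\in\mathcal Y, \tag{1}
$$

$$
h\ge\delta c\log m. \tag{2}
$$

**Example 2.1.** Let $\mathcal X$ be a group, and let each partition consist of the cosets of a subgroup of order $c$. Distinct blocks share at most $c/2$ points, so (1) holds with $\delta=1$. This covers margins of any order for binary vectors and for rankings, Young subgroups, and affine planes of any dimension. For planes of codimension $d$ in $\mathbb Z_2^r$, counting subspaces gives $k\asymp 2^d+d(r-d)$.

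**Example 2.2.** Let $\mathcal Y$ be all $c$-sets, divided into partitions in any way. Here $m^{c-1}\le j\le(em)^c$, so $k\asymp m+c\log m$. The base is $\frac12$-spread, by (2) if $c\ge2$ and by (1) if $c=1$.

## 3. When all projections are uniform

In this section and in Section 5, $f$ is uniformly distributed on the simplex. Write $f(x)=X(x)/S$, where the $X(x)$ are independent standard exponential variables with sum $S$. Then $S$ is independent of $f$. Let $\mu_c=2c^ce^{-c}/c!$. By Stirling's bounds, $2/(e\sqrt c)\le\mu_c\le1/\sqrt c$.

The first result shows that all projections lie at about the same distance from uniform, unless there are exponentially many.

**Theorem 3.1.** *For every projection base and $0<\epsilon\le2$,*

$$
\mathbf P\Big(\max_p|D(f,p)-\mu_c|>\epsilon\Big)\le2(j+1)e^{-n\epsilon^2/24}.
$$

*Also $\operatorname{var}D^*\le4/n$.*

*Proof.* Let $T_p=\sum_{y\in p}|\bar X(y)-c|$. A gamma variable $\Gamma$ of shape $c$ has $\mathbf E|\Gamma-c|=c\mu_c$, so $\mathbf ET_p=n\mu_c$. The triangle inequality gives

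$$
|D(f,p)-T_p/n|\le|1-S/n|. \tag{3}
$$

Let $\Gamma'$ be an independent copy of $\Gamma$, and let $\phi$ be 1-Lipschitz. By Jensen's inequality and symmetry, for $|\lambda|\le\frac12$,

$$
\mathbf Ee^{\lambda(\phi(\Gamma)-\mathbf E\phi(\Gamma))}\le\mathbf E\cosh\lambda(\Gamma-\Gamma')=(1-\lambda^2)^{-c}\le e^{4c\lambda^2/3}. \tag{4}
$$

Multiply over the blocks of $p$ and take $\lambda=\pm\epsilon/4$. Each $T_p$, and likewise $S$, differs from its mean by more than $n\epsilon/2$ with probability at most $2e^{-n\epsilon^2/24}$. With (3), this proves the first claim.

The function $\max_pT_p$ is 1-Lipschitz in each $X(x)$. Its variance is at most $n$ by the Efron–Stein inequality. The second claim now follows from (3). $\square$

A consequence of (4) with $c=1$ will be used twice. Let $v$ range over at most $e^k$ vectors in $[-1,1]^n$, each with at most $q$ nonzero entries. Then

$$
\mathbf E\max_v\langle v,X-1\rangle\le\inf_{0<\lambda\le1/2}\Big(\frac k\lambda+\frac{4q\lambda}3\Big)\lesssim\sqrt{qk}+k. \tag{5}
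$$

**Theorem 3.2.** *For every projection base,*

$$
\max\Big\{\frac1{e\sqrt c},\ \frac{\log|\mathcal Y|}n\Big\}\le\mathbf ED^*\lesssim\sqrt{\frac kn}=\sqrt{\frac1c+R}.
$$

*Hence, along any sequence of bases, $D^*\to0$ in probability if and only if $c\to\infty$ and $\log|\mathcal Y|=o(n)$.*

*Proof.* The variable $\max_pT_p$ is the maximum of $\langle v,X-1\rangle$ over at most $j2^m\le e^k$ sign vectors. So (3) and (5) give the upper bound.

Define the seminorm

$$
\Psi(z)=\max_p\sum_{y\in p}|\bar z(y)-\bar z(\mathcal X)/m|.
$$

Since $\Psi(X)=SD^*$ and $S$ is independent of $f$,

$$
n\mathbf ED^*=\mathbf E\Psi(X). \tag{6}
$$

Keep a single partition, and in each term average out the variables outside $y$. Jensen's inequality gives $\mathbf E\Psi(X)\ge(m-1)c\mu_c\ge n/(e\sqrt c)$.

For the other lower bound we adapt the thresholding argument of [3, Section 4]. Build a random block by deciding on the points in a fixed order. Among the blocks consistent with the earlier decisions, let $q_x$ be the fraction containing $x$. To build $y^+$, include $x$ exactly when $X(x)>\log(1/q_x)$. To build $y^-$, exclude $x$ exactly when $X(x)>\log(1/(1-q_x))$. Both blocks are uniform on $\mathcal Y$, and $q_x$ has the same law in both constructions.

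Since $\int_{\log(1/q)}^\infty te^{-t}dt=q+q\log(1/q)$,

$$
\mathbf E\big[\bar X(y^+)-\bar X(y^-)\big]=\sum_x\mathbf E\Big[q_x\log\frac1{q_x}+(1-q_x)\log\frac1{1-q_x}\Big]=\log|\mathcal Y|.
$$

The last step is the chain rule for entropy. For every block $y$ we have $\Psi(X)\ge2|\bar X(y)-S/m|$. Thus $\Psi(X)\ge\bar X(y^+)-\bar X(y^-)$, and (6) gives the bound. The final assertion follows because $0\le D^*\le2$. $\square$

**Remarks.** Always $\log|\mathcal Y|\le c\log(em)$. So if $c\to\infty$ and $c=o(n)$, every projection in every base is nearly uniform for most $f$. The proof of [5, Theorem 5.1] makes each block nearly uniform separately, which produces an exponent of order $c\epsilon^2$. Theorem 3.1 has $n\epsilon^2$. The coefficient $1$ of $(\log|\mathcal Y|)/n$ is best possible, by [5, Corollary 5.3].

## 4. Blocks and unions of blocks

The discrepancy $D^*$ is a maximum over unions of parallel blocks, while $j$ counts partitions. It takes about $\log_2m$ unions to describe a partition. A direct comparison of the two therefore loses a factor that grows with $m$. This section gives a comparison with a universal constant.

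Let $P$ be chosen uniformly from the $j$ partitions, and let $Z$ be any random vector defined jointly with $P$. For a map $v$ from partitions to a Euclidean space, define the mutual information

$$
I(v\mid Z)=I(P;\,v(P)+N\mid Z).
$$

Here $N$ is standard normal and independent of $(P,Z)$. Write $I(v)$ when $Z$ is constant. We need three known facts.

**(a)** With $Y=v(P)+N$, the chain rule and conditional independence give

$$
I(w\mid Z)\le I((v,w)\mid Z)=I(v\mid Z)+I(w\mid Z,Y)\le I(v\mid Z)+I(w\mid Z).
$$

**(b)** If $\|v(p)-v(p')\|_2\le\|w(p)-w(p')\|_2$ for all $p,p'$, then $I(v\mid Z)\le I(w\mid Z)$. Indeed, Aishwarya and Li [1, Theorem 1.7] prove that $T(W)+N$ has differential entropy at most that of $W+N$, for every random vector $W$ independent of $N$ and every 1-Lipschitz $T:\mathbb R^d\to\mathbb R^d$. Pad $v$ and $w$ with zeros, extend $w(p)\mapsto v(p)$ by Kirszbraun's theorem, and condition on $Z$.

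**(c)** $I(v)\le2\mathbf E\max_p\langle N,v(p)\rangle$. To see this, recall from [7] that $\frac d{ds}I(sv)$ is $s$ times the least mean squared error for estimating $v(P)$ from $sv(P)+N$. The least squares estimate $\hat v$ in the range of $v$ satisfies $s\|\hat v-v(P)\|_2^2\le2\langle N,\hat v-v(P)\rangle$. Take expectations and integrate over $0<s<1$. This route to Gaussian lower bounds is used by Pathak and Zhivotovskiy [14] and Zadik [18].

Number the blocks of each partition as $y_1(p),\dots,y_m(p)$, and let $v_i(p)$ be the indicator of $y_i(p)$. For $B\subset\{1,\dots,m\}$ and $\varepsilon\in\{\pm1\}^B$, put $v_\varepsilon=\sum_{i\in B}\varepsilon_iv_i$. The next theorem says that some signed sum is as informative, up to a constant, as an average single block of the same Euclidean length.

**Theorem 4.1.** *If $M=|B|$ is a power of two and $\sigma>0$, then*

$$
\frac1M\sum_{i\in B}I(\sigma v_i)\le2^{20}\max_{\varepsilon}I\Big(\frac{\sigma v_\varepsilon}{\sqrt M}\Big).
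$$

*Proof.* Fix $\sigma$ and define

$$
Q(B,Z)=\frac1{|B|}\sum_{i\in B}I(\sigma v_i\mid Z),\qquad J(B,Z,s)=\max_{\varepsilon\in\{\pm1\}^B}I(sv_\varepsilon\mid Z).
$$

For integers $u\ge6$, let $a_u=2\cdot8^u$ and $b_u=\prod_{i\ge u}(1-2^{-i})^{-1}$. We show that

$$
Q(B,Z)\le\Big(a_u+\frac{b_u\sigma^2}{Ms^2}\Big)J(B,Z,s) \tag{7}
$$

by induction on $M$, simultaneously for all $B$, $Z$, $s>0$ and $u\ge6$. The theorem is the case $u=6$, $s=\sigma/\sqrt M$.

If $M=1$, compare $\sigma v_i$ with $\lceil\sigma^2/s^2\rceil$ copies of $sv_i$. By (b) and (a), inequality (7) holds even with $a_u$ and $b_u$ replaced by $1$.

Now let $M>1$. Put

$$
\ell=8^u,\qquad\eta=2^{-u},\qquad K=\min(M,16\ell),\qquad t^2=(1-\eta)\ell s^2.
$$

Split $B$ into groups $B_1,\dots,B_K$ of size $M/K$.

*First observe the groups in turn.* Start with $Z_0=Z$. Having defined $Z_{\alpha-1}$, choose a signed sum $w_\alpha$ over $B_\alpha$ attaining $\Delta_\alpha=J(B_\alpha,Z_{\alpha-1},t)$. The signs are not random, since they depend only on the joint law of $P$ and $Z_{\alpha-1}$. Set $Z_\alpha=(Z_{\alpha-1},\,tw_\alpha(P)+N_\alpha)$, with fresh noise $N_\alpha$. By (a),

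$$
\Delta:=\sum_\alpha\Delta_\alpha=I((tw_1,\dots,tw_K)\mid Z),\qquad Q(B_\alpha,Z)\le\Delta+Q(B_\alpha,Z_{\alpha-1}).
$$

Moreover,

$$
Q(B_\alpha,Z_{\alpha-1})\le\Big(K+\frac{b_{u+1}K\sigma^2}{Mt^2}\Big)\Delta_\alpha .
$$

If $K=M$, this follows from the singleton case. Otherwise $K=a_{u+1}$, and it is the induction hypothesis with index $u+1$. Averaging over $\alpha$ gives

$$
Q(B,Z)\le\Big(2+\frac{b_{u+1}\sigma^2}{Mt^2}\Big)\Delta. \tag{8}
$$

*Next compress the $K$ observations to $\ell$,* in the manner of Johnson and Lindenstrauss [10]. There is an $\ell\times K$ sign matrix $H$ whose distinct columns have inner products at most $\eta\ell$ in absolute value. Indeed, by Hoeffding's inequality, a random matrix fails with probability at most

$$
K^2e^{-\eta^2\ell/2}\le2^{6u+8}e^{-2^{u-1}}<1 .
$$

If $\xi\in\mathbb R^K$ has at most two nonzero entries, then $\|H\xi\|_2^2\ge(1-\eta)\ell\|\xi\|_2^2$.

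Parallel blocks are disjoint. So for each point $x$ and each pair $p,p'$, the vector $\big(w_\alpha(p)(x)-w_\alpha(p')(x)\big)_{\alpha\le K}$ has at most two nonzero entries. Let $w'_\beta=\sum_\alpha H_{\beta\alpha}w_\alpha$. Summing over $x$ shows that the pairwise distances for $(sw'_1,\dots,sw'_\ell)$ are at least those for $(tw_1,\dots,tw_K)$. Each $w'_\beta$ is a signed sum over $B$. Hence (b) and (a) give

$$
\Delta\le\ell\,J(B,Z,s).
$$

Insert this in (8). Since $2\ell=a_u$ and $b_{u+1}/(1-\eta)=b_u$, the result is (7). $\square$

This gives lower bounds for the least uniform projection of Gaussian noise.

**Corollary 4.2.** *Let $g$ be standard normal in $\mathbb R^{\mathcal X}$, and let $G=\mathbf E\max_p\sum_{y\in p}|\bar g(y)|$. For every base, $G\gtrsim h\sqrt{m/\Lambda}$. For a $\delta$-spread base, $G\gtrsim_\delta\sqrt{nk}$.*

*Proof.* A single partition gives $G\ge\sqrt{2nm/\pi}$. So assume $j\ge2$. For the second claim it suffices to show $G\gtrsim_\delta\sqrt{nh}$.

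Suppose $\sigma$ is such that $I(\sigma v_i)\ge h/2$ for all $i$. Take $m/2<M\le m$. Theorem 4.1 and (c) give $h/2\le2^{21}\sigma G/\sqrt M$, so

$$
G\gtrsim h\sqrt m/\sigma. \tag{9}
$$

To find such a $\sigma$, use the Bhattacharyya bound (compare [11]). Let $\tau$ be the posterior law of $P$ given $\sigma v_i(P)+N$. By Jensen's inequality and $\sum_{p'}\sqrt{\tau(p')}\ge1$,

$$
\begin{aligned}
h-I(\sigma v_i)=\mathbf E\log\frac1{\tau(P)}&\le2\log\mathbf E\sum_{p'}\sqrt{\frac{\tau(p')}{\tau(P)}}\\
&=2\log\Big(\frac1j\sum_p\sum_{p'}e^{-\sigma^2|y_i(p)\triangle y_i(p')|/8}\Big).
\end{aligned}
$$

Take $\sigma^2=8\log(4/R)\le16\Lambda$. The sets $y_i(p')$ are distinct, so the inner sum is at most $(1+R/4)^n\le e^{h/4}$. Thus (9) applies and gives the first claim.

Under (1), take $\sigma^2=24h/(\delta c)$. The inner sum is at most $1+(j-1)j^{-3}\le9/8\le e^{h/4}$. Now (9) gives $G\gtrsim\sqrt{\delta nh}$.

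Under (2), $\Lambda\le\log(2em/\delta)\lesssim_\delta h/c$. Therefore

$$
h\sqrt{m/\Lambda}\gtrsim_\delta\sqrt{nh}, \tag{10}
$$

and the first claim implies the second. $\square$

## 5. The size of the least uniform projection

We return to a random point of the simplex. Put

$$
L=\frac1{\sqrt c}+R+R\sqrt{\frac m\Lambda},\qquad U=\frac1{\sqrt c}+\sqrt R .
$$

**Theorem 5.1.** *Every projection base satisfies $L\lesssim\mathbf ED^*\lesssim U$. Every $\delta$-spread base satisfies $\mathbf ED^*\asymp_\delta U$.*

*Proof.* By Theorem 3.2 and Corollary 4.2, it is enough to show that $G\le5n\mathbf ED^*$.

Let $X'$ be an independent copy of $X$, and let $g$ be independent of both. The vector $X-X'$ has the same law as $(\sqrt{2X(x)}\,g(x))_x$, because both have independent coordinates with characteristic function $1/(1+t^2)$. Also $\mathbf E\sqrt{2X(x)}=\sqrt{\pi/2}>1$. By (6) and Jensen's inequality,

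$$
2n\mathbf ED^*\ge\mathbf E\Psi(X-X')\ge\mathbf E\Psi(g)\ge G-\sqrt n .
$$

Finally, $\sqrt n\le n/\sqrt c\le en\mathbf ED^*$ by Theorem 3.2. $\square$

The next theorem shows that neither bound can be improved in order, at any value of the parameters.

**Theorem 5.2.** *Let $c$ divide $n$, with $c\le n/2$, and let $1\le j\le\binom{n-1}{c-1}$. There is a base with these parameters for which $\mathbf ED^*\asymp U$, and one for which $\mathbf ED^*\asymp L$.*

*Proof.* If $h\le m$, then $U\le2/\sqrt c\le2L$. If $h\ge(c\log m)/100$, then $U\lesssim L$ by (10). In either case, any $j$ partitions from Baranyai's theorem serve for both claims. So assume

$$
m<h<\frac{c\log m}{100}.
$$

In particular, $c>100$.

To attain $U$, choose $j$ independent uniform partitions into $c$-sets, with blocks in random order. Two blocks from different partitions share at least $0.9c$ points with probability at most

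$$
\binom c{\lceil0.9c\rceil}m^{-0.9c}\le2^{c/2}m^{-0.9c}\le m^{-0.4c}.
$$

There are at most $j^2m^2\le m^{c/50+2}<m^{0.4c}$ such pairs. Hence some choice is a base satisfying (1) with $\delta=1/5$. Apply Theorem 5.1.

To attain $L$, take $\mathcal X=\mathbb Z_m\times\{0,\dots,c-1\}$. For $\theta\in\mathbb Z_m^c$ with $\theta_0=0$, let $p_\theta$ have blocks

$$
y_i(p_\theta)=\{(i+\theta_t,t):0\le t<c\},\qquad i\in\mathbb Z_m .
$$

A block determines $i$ and then $\theta$. So any set of such $\theta$ defines a base. We use sparse ones.

Let $\rho=25h/\Lambda$ and $r=\lceil\rho\rceil$. Since $\Lambda\ge\log(m/\log m)\ge\frac12\log m$, we have $\rho\le c/2$ and $r\le c-1$. Choose $r$ disjoint groups of $s=\lfloor(c-1)/r\rfloor\ge c/(2r)$ coordinates from $\{1,\dots,c-1\}$. Let $\Theta$ consist of the $\theta$ with at most one nonzero entry in each group and none elsewhere. Then $|\Theta|=q^r$, where

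$$
q=1+s(m-1)\ge\max\{2,\,n/(4r)\}.
$$

It follows that $q^5\ge en/r$. The number $\log(en/\rho)$ is at least $1$ and at least $\Lambda-\log25$, so it is at least $\Lambda/5$. Since $x\log(en/x)$ increases on $(0,n]$,

$$
\log|\Theta|\ge\frac r5\log\frac{en}r\ge\frac\rho5\log\frac{en}\rho\ge h .
$$

Take any $j$ elements of $\Theta$. For each of them,

$$
T_{p_\theta}\le T_{p_0}+\max_\varepsilon\langle v_\varepsilon(p_\theta)-v_\varepsilon(p_0),\,X-1\rangle .
$$

The difference vectors have at most $rm$ nonzero entries, all in $[-2,2]$, and there are at most $e^k$ of them in all. Also $\mathbf ET_{p_0}\le\sqrt{nm}$ and $k\le2h\le2n$. By (3) and (5),

$$
n\mathbf ED^*\lesssim\sqrt{nm}+\sqrt{rmh}+h\lesssim\sqrt{nm}+h\sqrt{m/\Lambda}+h=nL .
$$

Theorem 5.1 gives the reverse inequality. $\square$

**Remarks.** For the class of all $c$-sets, however it is divided into partitions,

$$
\mathbf ED^*\asymp\sqrt{\frac1c+\frac cn\log\frac nc}.
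$$

This is smallest, of order $(\log n/n)^{1/4}$, when $c\asymp\sqrt{n/\log n}$. By the variance bound in Theorem 3.1, all the estimates of $\mathbf ED^*$ also describe $D^*$ itself, to within $O_p(n^{-1/2})$. No attempt has been made to optimize the universal constants.

## 6. Arbitrary data sets

The uniform law on the simplex is only one meaning of "most data sets". Here we fix any probability $f$ and assign its values to the points in random order. Every exchangeable model is a mixture of such models. The answer is expressed through the norm

$$
\|z\|_{(k)}=\min\{\|z'\|_1+\sqrt k\,\|z''\|_2:\ z=z'+z''\},
$$

which Montgomery-Smith [13] used to describe the tails of Rademacher sums. It is invariant under permutations and monotone in the absolute values of the entries.

Let $\mathcal A$ be the class of unions of parallel blocks, including the empty union. It is closed under complements, and $|\mathcal A|\le e^k$. With $z=f-1/n$, we have $D^*(f)=2\max_{A\in\mathcal A}\bar z(A)$. Corollary 4.2 has the following combinatorial consequence.

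**Lemma 6.1.** *There is $\gamma=\gamma(\delta)\in(0,\frac13]$ such that, for every $\delta$-spread base, $\mathcal A$ contains at least $e^{\gamma k}$ sets of size at most $n/2$, any two of which differ in at least $\gamma n$ points.*

*Proof.* Write Corollary 4.2 as $G\ge\kappa\sqrt{nk}$, and put $\beta=\min(\frac13,\kappa^2/32)$. Let $\mathcal N$ be a maximal subclass of $\mathcal A$ whose members differ pairwise in at least $\beta n$ points. Approximate each $A\in\mathcal A$ by a nearest member of $\mathcal N$. The usual bound for a maximum of normal variables gives

$$
G/2=\mathbf E\max_{A\in\mathcal A}\bar g(A)\le\sqrt{2n\log|\mathcal N|}+\sqrt{2\beta nk}.
$$

Hence $|\mathcal N|\ge e^{\beta k}$. After complementing all its members if necessary, at least half of them have size at most $n/2$. The empty set and a union of $\lfloor m/2\rfloor$ parallel blocks form another family with the required sizes and distances. The larger of the two families has at least $\max(2,e^{\beta k}/2)\ge e^{\beta k/2}$ members. Take $\gamma=\beta/2$. $\square$

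We also use Talagrand's minoration for random signs [17, Section 6.4]. Suppose $q\ge2$ vectors $t$ have pairwise Euclidean distances at least $\alpha$ and entries bounded in absolute value by $\beta$. If $\omega$ is a vector of independent uniform signs, then

$$
\mathbf E\max_t\langle\omega,t\rangle\gtrsim\min\{\alpha\sqrt{\log q},\ \alpha^2/\beta\}. \tag{11}
$$

**Theorem 6.2.** *Let $f$ be any probability on $\mathcal X$, and let $\pi$ be a uniform random permutation of $\mathcal X$. For every projection base,*

$$
\mathbf ED^*(f\circ\pi)\le2\|f-1/n\|_{(k)}.
$$

*For every $\delta$-spread base, $\mathbf ED^*(f\circ\pi)\asymp_\delta\|f-1/n\|_{(k)}$.*

*Proof.* Let $z=f-1/n$, and put $\xi_A=1_{\pi A}-|A|/n$. Then $D^*(f\circ\pi)=2\max_A\langle z,\xi_A\rangle$. Write $z=z'+z''$. Clearly $\langle z',\xi_A\rangle\le\|z'\|_1$.

The coordinates of $\xi_A$ are negatively associated [9]. In particular, for a vector $w$ whose entries have one sign, $\mathbf Ee^{\langle w,\xi_A\rangle}\le\prod_x\mathbf Ee^{w(x)\xi_A(x)}$. By Hoeffding's lemma this is at most $e^{\|w\|_2^2/8}$. Applying the Cauchy–Schwarz inequality to the positive and negative parts of $z''$ gives

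$$
\mathbf Ee^{\lambda\langle z'',\xi_A\rangle}\le e^{\lambda^2\|z''\|_2^2/4}.
$$

Thus $\mathbf E\max_A\langle z'',\xi_A\rangle\le\sqrt k\|z''\|_2$, which proves the upper bound.

For the lower bound, assume $z\ne0$ and list its values as $z_1\ge\dots\ge z_n$. Let $\nu=\lfloor n/2\rfloor$ and $d_i=z_i-z_{n+1-i}$ for $i\le\nu$. Put $\tilde z=z-z_{\lceil n/2\rceil}$. Its absolute values are dominated by two disjoint copies of $d$. Also $z$ is $\tilde z$ minus the average of the permutations of $\tilde z$. Hence

$$
\|z\|_{(k)}\le2\|\tilde z\|_{(k)}\le4\|d\|_{(k)}. \tag{12}
$$

Let $x_i$ and $x_i'$ be the random points that receive $z_i$ and $z_{n+1-i}$. Put $e_i(A)=1_A(x_i)-1_A(x_i')$. With independent signs $\omega_i$, define for $a\in\mathbb R^\nu$

$$
F(a)=\mathbf E\max_{A\in\mathcal A}\sum_i\omega_ia_ie_i(A).
$$

Exchanging the values in the pairs with $\omega_i=-1$ gives a uniform labeling. So does exchanging those with $\omega_i=1$. The masses of $A$ under these two labelings differ by $\sum_i\omega_id_ie_i(A)$. Therefore $F(d)\le\mathbf ED^*(f\circ\pi)$.

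Let $k'=\min(\lceil k\rceil,\nu)$. Form $d'$ from $d$ by replacing the first $k'$ entries by their mean. Since $F$ is convex and permutation invariant, $F(d')\le F(d)$. Splitting $d$ after its first $k'$ entries gives $\|d\|_{(k)}\le2\sqrt{k'}\|d'\|_2$. The unit vector $a=d'/\|d'\|_2$ is nonincreasing, and $0\le a_i\le1/\sqrt{k'}$. By (12), it remains to prove

$$
F(a)\gtrsim_\delta\sqrt{k'}. \tag{13}
$$

Take distinct sets $A,A'$ from Lemma 6.1. The function $\psi=1_A-1_{A'}$ takes no value at more than $(1-\gamma)n$ points. Reveal $x_1,x_1',x_2,x_2',\dots$ in turn. For $i\le\nu_0=\lceil\gamma n/4\rceil$, the earlier pairs use fewer than $\gamma n/2$ points. So, given those pairs and $x_i$, the event $\psi(x_i')\ne\psi(x_i)$ has probability at least $\gamma/2$. Let

$$
V=\sum_{i\le\nu_0}a_i^2\,1\{\psi(x_i)\ne\psi(x_i')\}.
$$

We have $\sum_{i\le\nu_0}a_i^2\ge\nu_0/\nu\ge\gamma/2$. Since $1-e^{-t}\ge t/2$ on $[0,1]$,

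$$
\mathbf Ee^{-k'V}\le\prod_{i\le\nu_0}\Big(1-\frac{\gamma k'a_i^2}4\Big)\le e^{-\gamma^2k'/8}.
$$

Hence $\mathbf P(V<\gamma^2/16)\le e^{-\gamma^2k'/16}$. The squared distance between $(a_ie_i(A))_i$ and $(a_ie_i(A'))_i$ is at least $V$.

Now fix $q=\lceil e^{\gamma^2k'/64}\rceil$ sets from the lemma. They form at most $(q-1)^2\le e^{\gamma^2k'/32}$ pairs. With probability at least $1-e^{-\gamma^2/32}$, the corresponding vectors are pairwise at distance at least $\gamma/4$. On this event, apply (11) conditionally on the points, with $\alpha=\gamma/4$ and $\beta=1/\sqrt{k'}$. Off this event, the conditional expectation of the maximum is nonnegative. This proves (13). $\square$

**Remarks.** For a fixed $f$ and a block design, [5, Theorem 4.6] bounds the discrepancy of a *typical* partition by a multiple of $\sqrt m\,\|f-1/n\|_2$. Theorem 6.2 randomizes the labels instead, and needs no design property. It bounds the mean discrepancy of the *worst* partition by $2\sqrt{m+\log j}\,\|f-1/n\|_2$.

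The last result concerns multinomial noise. Theorem 5.4 of [5] finds the limit of $D^*$ for all half splits, with sample size proportional to $n$. The following gives the order for every spread base and every sample size.

**Corollary 6.3.** *Let $f$ be the empirical distribution of $b\ge1$ independent uniform points of $\mathcal X$. For every $\delta$-spread base,*

$$
\mathbf ED^*\asymp_\delta\min\Big\{1,\sqrt{\frac{m+\log j}b}\Big\}.
$$

*Proof.* By exchangeability and Theorem 6.2, it suffices to estimate $\mathbf E\|z\|_{(k)}$ for $z=f-1/n$. The upper bound follows from $\|z\|_1\le2$ and $\mathbf E\|z\|_2^2\le1/b$.

For the lower bound, note that $\|z\|_{(k)}\ge\langle w,z\rangle$ whenever $\|w\|_\infty\le1$ and $\|w\|_2\le\sqrt k$. If $b\le n/2$, let $w$ be $\min(1,\sqrt{k/b})$ times the indicator of the support of $f$. The sum of $z$ over this support is at least $\frac12$, which gives the bound.

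If $b>n/2$, take $w=\sqrt{k/(2n)}\operatorname{sign}(z)$. Each cell count has variance $v\ge b/(2n)\ge\frac14$ and fourth central moment at most $3v^2+v\le7v^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{v/7}$. So $\mathbf E\|z\|_1\gtrsim\sqrt{n/b}$, and $\mathbf E\langle w,z\rangle\gtrsim\sqrt{k/b}$. $\square$

**Remark.** For affine planes of codimension $d$ in $\mathbb Z_2^r$, all projections of multinomial noise tend to uniform exactly when $b/(2^d+d(r-d))\to\infty$. For all $c$-sets, the condition is $b/(m+c\log m)\to\infty$. Both can hold with far fewer observations than points.

## References

[1] Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

[2] Baranyai, Zs. (1975). On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets* I, 91–108. North-Holland.

[3] Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.* **158** 159–191.

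[4] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12** 793–815.

[5] Diaconis, P. and Salzman, J. (2008). Projection pursuit for discrete data. *IMS Collections* **2** 265–288. arXiv:0805.3043.

[6] Friedman, J. H. and Tukey, J. W. (1974). A projection pursuit algorithm for exploratory data analysis. *IEEE Trans. Comput.* **C-23** 881–890.

[7] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[8] Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. In *Proc. 21st ACM STOC* 12–24.

[9] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

[10] Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

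[11] Kolchinsky, A. and Tracey, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy* **19** 361.

[12] Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* **24** 687–706.

[13] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109** 517–522.

[14] Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[15] Regula, B. and Cheng, H.-C. (2026). Sharp one-shot bounds and optimal exponents of universal randomness extraction. arXiv:2611.33270.

[16] Talagrand, M. (1994). The supremum of some canonical processes. *Amer. J. Math.* **116** 283–325.

[17] Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

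[18] Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
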